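# Kernel Contextual Bandits: Constant Regret and Unique Continuation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when diverse contexts remove the need to explore in contextual bandits with an infinite-dimensional reward class. We first show that, on instances with a gap, constant expected regret is achievable if and only if every function in the class is determined by its values on the optimal context–action pairs. For stationary kernels with spectral density $e^{-\Lambda(|\xi|)}$, diversity guarantees this property exactly when $\int_1^\infty\Lambda(r)r^{-2}dr=\infty$. Hence finite dimension is not necessary, and infinite smoothness is not sufficient. We then determine the minimax regret under a margin condition with exponent $\alpha$ for infinitely smooth kernels. Its exponent is $\min\{1/(2+\alpha),\,1-(1+\alpha)\omega/2\}$, where $\omega$ is an explicit harmonic measure, and the regret is constant when this number is negative. Finally, for the Gaussian kernel and $\alpha=1$, we prove that the minimax regret is $\exp((c+o(1))\log T/\log\log T)$ and we compute $c$.

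## 1 Introduction

A learner that only plays optimal actions still collects data. If these data determine the rewards of all other actions, the learner can eventually stop exploring. Whether they do depends on how far the reward model can extrapolate.

This effect is well understood in linear models. On instances with a gap, constant regret is possible exactly when the features of the optimal actions span the feature space (Hao et al., 2020; Papini et al., 2021a,b). Under a margin condition with exponent $\alpha$, diverse contexts give regret of order $T^{(1-\alpha)/2}$ for $\alpha<1$, $\log T$ for $\alpha=1$, and a constant for $\alpha>1$ (Goldenshluger and Zeevi, 2009, 2013; Bastani et al., 2021). At the other extreme, Hölder classes force the learner to explore in every region of the context space (Rigollet and Zeevi, 2010; Hu et al., 2022).

Kernel models lie between these extremes. Hu et al. (2022) observe that functions in the Gaussian reproducing kernel Hilbert space (RKHS) can be extrapolated from any open set, and they liken this model to the linear one. The linear analyses do not carry over, however. They rely on the smallest positive eigenvalue of the covariance of the optimal features, and in infinite dimension these eigenvalues tend to zero. As far as we know, two questions have remained unanswered: *for which nonparametric classes does diversity make exploration unnecessary, and how much regret does it save?* App. A discusses earlier work further.

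**Contributions.** **1)** We give a necessary and sufficient condition for constant expected regret on instances with a gap. We call it unique continuation (UC), and it applies to every continuous kernel on a compact space. **2)** For stationary kernels, we show that a logarithmic integral of the spectral density decides whether diversity implies UC. **3)** Under a margin condition, we determine the minimax regret exponent for infinitely smooth kernels in every dimension. As the kernel varies, the exponent moves continuously from the value attainable without diversity to the parametric value. **4)** For the Gaussian kernel we also determine the subpolynomial factor, which rules out the polylogarithmic regret of linear models at $\alpha=1$. A standard optimistic algorithm attains all the upper bounds.

## 2 Preliminaries

Let $\mathcal X$ be a compact metric space and $\mathcal A$ a set of $K\ge2$ arms. In round $t$, a context $X_t\sim\rho$ is drawn independently of the past. The learner chooses an arm $A_t$ and observes $Y_t=f(Z_t)+e_t$, where $Z_t=(X_t,A_t)$. The noise is conditionally centered and $1$-sub-Gaussian. In lower bounds and minimax statements it is standard Gaussian. We define
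$$\Delta(x,a)=\max_bf(x,b)-f(x,a),\qquad R_T(f)=\mathbb E\sum_{t\le T}\Delta(Z_t),\qquad N_T(\varepsilon)=\sum_{t\le T}\mathbb 1\{\Delta(Z_t)\ge\varepsilon\}.$$
The reachable pairs are $\mathcal Z_\rho=\operatorname{supp}\rho\times\mathcal A$. We write $\mathcal Z^\star$ for the set of $(x,a)\in\mathcal Z_\rho$ such that $a$ is the unique optimal arm at $x$.

**Reward class.** The mean reward $f$ belongs to a known normed space $\mathcal H$ of continuous functions on $\mathcal X\times\mathcal A$. We set $\mathcal F_j=\{g\in\mathcal H:\|g\|\le j\}$.

**Assumption 1 (Compactness).** The set $\mathcal F_1$ is compact in the supremum norm.

The RKHS of any continuous kernel satisfies Asm. 1, by the Arzelà–Ascoli theorem and weak compactness of its unit ball. Our explicit results concern the following special case.

**Assumption 2 (Stationary kernel).** We have $\mathcal X\subset\mathbb R^d$ and $k(x,y)=\int e^{i\xi\cdot(x-y)}S(\xi)\,d\xi$ with $S(\xi)=e^{-\Lambda(|\xi|)}$. The function $\Lambda:[0,\infty)\to\mathbb R$ is nondecreasing, and $\int S^{1-c_S}<\infty$ for some $c_S\in(0,1)$. The RKHS $\mathcal H_k$ consists of the real functions
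$$\phi(x)=\int e^{i\xi\cdot x}\hat\phi(\xi)\,d\xi,\qquad\|\phi\|_k^2=\int|\hat\phi|^2/S<\infty .$$
An element of $\mathcal H$ consists of one such function per arm, restricted to $\mathcal X$. Its norm is the maximum over the arms of the least norm of an extension.

Up to additive constants, the Gaussian kernel $e^{-|x-y|^2/(2\sigma^2)}$ has $\Lambda(r)=\sigma^2r^2/2$, and the Cauchy kernel $(1+|x-y|^2/\ell^2)^{-(d+1)/2}$ has $\Lambda(r)=\ell r$. For Matérn kernels, $\Lambda$ grows logarithmically.

**Assumption 3 (Gap).** The optimal arm $\pi^\star(x)$ is unique at every $x\in\operatorname{supp}\rho$.

Under Asm. 3, $\pi^\star$ is continuous on $\operatorname{supp}\rho$, and $\Delta_{\min}=\min_{\mathcal Z_\rho\setminus\mathcal Z^\star}\Delta$ is positive by compactness.

Given $\rho$, an algorithm is *no-regret* if $R_T(g)=o(T)$ for every $g\in\mathcal H$. It is *consistent* if there is $a<1$ such that $R_T(g)=O(T^a)$ for every $g\in\mathcal H$. Tab. 1 summarizes our results.

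| Growth of $\Lambda(r)$ | With a gap | Minimax regret with margin $\alpha$ |
|---|---|---|
| $r^2$ (Gaussian) | $O(1)$ | $T^{(1-\alpha)/2}e^{\Theta(\log T/\log\log T)}$ if $\alpha\le1$, otherwise $O(1)$ |
| $\ell r$ (Cauchy) | $O(1)$ | $T^{\min\{1/(2+\alpha),\,1-(1+\alpha)\omega/2\}+o(1)}$ if $(1+\alpha)\omega\le2$, otherwise $O(1)$ |
| $r/\log r$ | $O(1)$ | $T^{1/(2+\alpha)+o(1)}$ |
| $r/\log^2r$ or $\sqrt r$ | $\Omega(\log T)$ | $T^{1/(2+\alpha)+o(1)}$ |
| $\log r$ (Matérn) | $\Omega(\log T)$ | not treated |

*Table 1: Expected regret when every arm is optimal on some ball of contexts. The first four rows describe classes of $C^\infty$ functions.*

## 3 Constant Regret for Kernel Bandits

We now introduce the condition that characterizes constant regret.

**Assumption 4 (UC).** Every $\phi\in\mathcal H$ that vanishes on $\mathcal Z^\star$ also vanishes on $\mathcal Z_\rho$.

For a linear class, UC says that the optimal features and the reachable features have the same span. This is the one-stage case of the UniSOFT condition of Papini et al. (2021b). In finite dimension it implies that errors on $\mathcal Z^\star$ control errors on $\mathcal Z_\rho$ up to a constant factor. In infinite dimension UC gives no such inequality.

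### 3.1 UC is Necessary for Constant Regret

**Theorem 5.** *Let Asm. 1 and 3 hold, and suppose that UC fails. Then $R_T(f)\to\infty$ for every no-regret algorithm, and $R_T(f)=\Omega(\log T)$ for every consistent algorithm. This is true even if $\rho$ is known.*

The theorem is the case $\varepsilon=\Delta_{\min}$ of the next lemma, since $R_T(f)\ge\varepsilon\,\mathbb EN_T(\varepsilon)$. The lemma needs no gap, and it is proved in App. B by a change of measure.

**Lemma 6.** *Let $\varepsilon>0$. Suppose that some $\phi\in\mathcal H$ vanishes on $\{z\in\mathcal Z_\rho:\Delta(z)<\varepsilon\}$ but not on all of $\mathcal Z_\rho$. Then there are $f'\in\mathcal H$ and $c>0$ such that, for every algorithm and every $T$,*
$$\mathbb E_fN_T(\varepsilon)\ge c\log\frac{cT}{1+R_T(f)+R_T(f')}.$$

### 3.2 UC is Sufficient for Constant Regret

We use optimism over least-squares confidence sets, as in Russo and Van Roy (2013). Let $\mathcal N(\mathcal F,\eta)$ be the least number of supremum-norm balls of radius $\eta$ that cover $\mathcal F$. Define
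$$|g|_t^2=\sum_{s<t}g(Z_s)^2,\qquad\beta_t(j)=\inf_{0<\eta\le1}\big\{9t\eta+20\log\big(t^3\mathcal N(\mathcal F_j,\eta)\big)\big\}.$$
The radius $\beta_t(j)$ is nondecreasing in $t$ and $j$. By Asm. 1, it is $o(t)$ for each fixed $j$.

> **Algorithm 1 (Optimistic least squares).** Input: a nondecreasing sequence $(B_t)$. In round $t$:
> 1. Let $\hat f_t$ minimize $\sum_{s<t}(Y_s-g(Z_s))^2$ over $g\in\mathcal F_{B_t}$.
> 2. Set $\mathcal C_t=\{g\in\mathcal F_{B_t}:|g-\hat f_t|_t^2\le\beta_t(B_t)\}$.
> 3. Let $(g_t,A_t)$ maximize $g(X_t,a)$ over $\mathcal C_t\times\mathcal A$, and play $A_t$.

**Theorem 7.** *Let Asm. 1 hold.*

*(a) Run Alg. 1 with $B_t\equiv B\ge\|f\|$. If UC holds, then $\sup_T\mathbb EN_T(\varepsilon)<\infty$ for every $\varepsilon>0$. If Asm. 3 also holds, then $\sup_TR_T(f)<\infty$.*

*(b) For every $\rho$ there is a sequence $B_t\to\infty$ for which Alg. 1 is no-regret on $\mathcal H$ and has $\sup_TR_T(f)<\infty$ at every $f\in\mathcal H$ that satisfies Asm. 3 and UC.*

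Part (a) needs a bound on the norm but no knowledge of $\rho$. Part (b) needs no bound on the norm, and it is the exact converse of Thm. 5.

**Proof sketch of Thm. 7.** We use the two-step scheme of Lattimore and Munos (2014) and Papini et al. (2021a,b). A crude bound shows that most plays are optimal, and the data from these plays then exclude further mistakes. In place of an eigenvalue bound, we construct finitely many pieces of $\mathcal Z^\star$ such that every model error capable of causing a mistake is bounded away from zero on one of them. Each piece is visited $\Omega(t)$ times, while the confidence set tolerates a total squared error of only $o(t)$. App. C has the details.

### 3.3 UC for Stationary Kernels

**Theorem 8.** *Let Asm. 2 hold and put $J=\int_1^\infty\Lambda(r)r^{-2}dr$.*

*(a) If $J=\infty$, then UC holds whenever each arm is uniquely optimal on a subset of $\operatorname{supp}\rho$ of positive Lebesgue measure.*

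*(b) If $J<\infty$, then on every instance and for every $0<\varepsilon<\max_{\mathcal Z_\rho}\Delta$, every consistent algorithm has $\mathbb EN_T(\varepsilon)=\Omega(\log T)$.*

The proof (App. D) rests on the classical theory of quasi-analytic functions. The threshold falls strictly between infinite differentiability and analyticity. When $\Lambda(r)\sim r/\log r$, diverse contexts allow exploration to stop. When $\Lambda(r)\sim r/\log^2r$, no context distribution does.

## 4 Minimax Regret under a Margin Condition

Without a fixed gap, the speed of extrapolation matters. In this section $\mathcal X=\{x\in\mathbb R^d:|x-e_1/2|\le1/2\}$ is a ball of diameter one, where $e_1$ is the first coordinate vector. We assume Asm. 2, that $\Lambda(r)/\log r\to\infty$, and that the limit
$$\ell=\lim_{r\to\infty}\Lambda(r)/r\in[0,\infty]$$
exists. Fix $\alpha>0$, $p\in(0,1/2)$ and positive constants $B,h,c_0,C_0$.

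**Assumption 9 (Diversity and margin).**

(a) We have $\|f\|\le B$. For each arm $a$ there is a ball $D_a\subset\mathcal X$ of diameter $p$ on which $\rho\ge c_0\,\mathrm{Leb}$ and on which $a$ beats every other arm by at least $h$.

(b) For all $u>0$, $\rho\{x:0<\Delta(x,a)\le u\text{ for some }a\}\le C_0u^\alpha$.

Part (a) is the analogue of the arm optimality condition for linear models (Goldenshluger and Zeevi, 2013; Bastani and Bayati, 2020). Let $R_T^\star$ be the minimax regret over two-armed instances $(\rho,f)$ that satisfy Asm. 9. For lower bounds we take $B,C_0$ large enough and $h,c_0$ small enough, depending only on $k,d,p,\alpha$.

For $0<\lambda<\infty$, define
$$Q_\lambda(y)=\sinh\frac{\pi y}{\lambda}\,\sinh\frac{\pi(y+p)}{\lambda},\qquad\omega(\lambda)=\frac{\int_{1-p}^\infty Q_\lambda(y)^{-1/2}\,dy}{\int_0^\infty Q_\lambda(y)^{-1/2}\,dy}.\tag{1}$$
This is the harmonic measure, seen from the point $1-p$, of the slit $[-p,0]$ in the strip $|\operatorname{Im}z|<\lambda/2$. Set $\omega(0)=0$, $\omega(\infty)=1$ and $\omega=\omega(\ell)$.

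**Theorem 10.** *If $(1+\alpha)\omega>2$, then $\sup_TR_T^\star<\infty$. Otherwise,*
$$R_T^\star=T^{\theta+o(1)},\qquad\theta=\min\Big\{\frac1{2+\alpha},\;1-\frac{(1+\alpha)\omega}{2}\Big\}.$$
*Alg. 1 with $B_t\equiv B$ attains the upper bounds for any fixed number of arms, without knowing $\rho,\alpha,p,h,c_0$ or $C_0$.*

The exponent does not depend on $d$, and there are three regimes:

- If $\omega\le2/(2+\alpha)$, diversity does not improve the exponent.
- If $2/(2+\alpha)<\omega\le2/(1+\alpha)$, extrapolation from the optimal plays sets the rate.
- If $\omega>2/(1+\alpha)$, the regret is constant.

**Proof sketch of Thm. 10.** Both bounds are governed by the modulus of continuation
$$m(\varepsilon)=\sup\big\{\max_{\mathcal X}|\phi|:\ \|\phi\|_k\le1,\ |\phi|\le\varepsilon\text{ on some ball of diameter }p\text{ in }\mathcal X\big\}.$$
By round $t$, optimal plays reveal arm $a$ on $D_a$ to accuracy about $t^{-1/2}$. Alg. 1 therefore stops making mistakes larger than about $m(t^{-1/2})$. Conversely, we can hide a perturbation of size $m(T^{-1/2})$ on a small set of nearly tied contexts far from $D_a$. The next lemma evaluates $m$. All proofs for this section are in App. E.

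**Lemma 11.** *Put $L=\log(1/\varepsilon)$. As $\varepsilon\to0$, we have $m(\varepsilon)=\varepsilon^{\omega+o(1)}$. For the Gaussian kernel,*
$$m(\varepsilon)=\varepsilon\exp\big((2\gamma_p+o(1))L/\log L\big),\qquad\gamma_p=\operatorname{arcosh}(2/p-1).$$
*Moreover, there are functions $\phi_\varepsilon$ with $\|\phi_\varepsilon\|_k\le1$ and $|\phi_\varepsilon|\le\varepsilon$ on $\{x\in\mathcal X:x_1\le p\}$ such that*
$$\mu(\varepsilon)=\min\{\phi_\varepsilon(x):x\in\mathcal X,\ x_1\ge1-1/L\}$$
*satisfies the same estimates as $m(\varepsilon)$.*

### 4.1 Sharper Bounds for Analytic Kernels

For the Gaussian kernel $\omega=1$, so Thm. 10 gives the parametric exponent. The parametric rate itself is not attainable when $\alpha\le1$.

**Theorem 12.** *For the Gaussian kernel with any bandwidth and $0<\alpha\le1$,*
$$R_T^\star=T^{(1-\alpha)/2}\exp\Big(\big((1+\alpha)\gamma_p+o(1)\big)\frac{\log T}{\log\log T}\Big),$$
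*and Alg. 1 with $B_t\equiv B$ attains this rate.*

At $\alpha=1$, the minimax regret grows faster than every power of $\log T$ and more slowly than every power of $T$. This remains true when the contexts are known to be uniform on $[0,1]$ (Rem. 1 in App. E). The same analysis also bounds the constant in Thm. 7.

**Corollary 13.** *Let $\ell>0$, and let Asm. 3 and 9(a) hold with $\Delta_{\min}\le1$. Then Alg. 1 with $B_t\equiv B$ satisfies $\sup_TR_T(f)\le C\log^C(2/\Delta_{\min})/\Delta_{\min}+C$, where $C$ depends only on $k,d,K,B,p,h,c_0$.*

## 5 Conclusions

We characterized constant regret for infinite-dimensional reward classes by a unique continuation property. For stationary kernels there are two distinct thresholds. Quasi-analyticity decides whether exploration can stop on a fixed instance, and the width of the strip of analyticity decides the minimax exponent. We did not determine the minimax rate under Asm. 9 for kernels of finite smoothness, or whether the regret is bounded at $(1+\alpha)\omega=2$ for a general kernel. Kernel MDPs, where reachability depends on the policy, are a natural next case.

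## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- H. Bastani, M. Bayati. Online decision making with high-dimensional covariates. *Operations Research*, 2020.
- H. Bastani, M. Bayati, K. Khosravi. Mostly exploration-free algorithms for contextual bandits. *Management Science*, 2021.
- X. Cai, S. Gomes, J. Scarlett. Lenient regret and good-action identification in Gaussian process bandits. ICML, 2021.
- L. Demanet, A. Townsend. Stable extrapolation of analytic functions. *Found. Comput. Math.*, 2019.
- A. Goldenshluger, A. Zeevi. Woodroofe's one-armed bandit problem revisited. *Ann. Appl. Probab.*, 2009.
- A. Goldenshluger, A. Zeevi. A linear response bandit problem. *Stochastic Systems*, 2013.
- B. Hao, T. Lattimore, C. Szepesvári. Adaptive exploration in linear contextual bandit. AISTATS, 2020.
- Y. Hu, N. Kallus, X. Mao. Smooth contextual bandits: bridging the parametric and nondifferentiable regret regimes. *Operations Research*, 2022.
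- A. E. Ingham. A note on Fourier transforms. *J. London Math. Soc.*, 1934.
- O. D. Kellogg. On bounded polynomials in several variables. *Math. Z.*, 1928.
- P. Koosis. *The Logarithmic Integral I*. Cambridge University Press, 1988.
- T. L. Lai, H. Robbins. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*, 1985.
- T. Lattimore, R. Munos. Bounded regret for finite-armed structured bandits. NeurIPS, 2014.
- T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- N. Merlis, S. Mannor. Lenient regret for multi-armed bandits. AAAI, 2021.
- M. Papini, A. Tirinzoni, M. Restelli, A. Lazaric, M. Pirotta. Leveraging good representations in linear contextual bandits. ICML, 2021a.
- M. Papini, A. Tirinzoni, A. Pacchiano, M. Restelli, A. Lazaric, M. Pirotta. Reinforcement learning in linear MDPs: constant regret and representation selection. NeurIPS, 2021b.
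- P. Rigollet, A. Zeevi. Nonparametric bandits with covariates. COLT, 2010.
- D. Russo, B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. NeurIPS, 2013.
- I. Steinwart, D. Hush, C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Trans. Inf. Theory*, 2006.
- L. N. Trefethen. Quantifying the ill-conditioning of analytic continuation. *BIT Numer. Math.*, 2020.
- M. Valko, N. Korda, R. Munos, I. Flaounas, N. Cristianini. Finite-time analysis of kernelised contextual bandits. UAI, 2013.
- W. Zhang, J. He, Z. Fan, Q. Gu. On the interplay between misspecification and sub-optimality gap in linear contextual bandits. ICML, 2023.

# Appendix

## A Related Work

The results closest to Thm. 5 and 7 are the spanning characterizations for linear bandits and linear MDPs (Hao et al., 2020; Papini et al., 2021a,b). Lattimore and Munos (2014) obtain bounded regret in structured bandits without contexts, when an approximate value of the best arm's mean identifies that arm. Lem. 6 uses the change of measure of Lai and Robbins (1985), with a perturbation that is invisible on optimal pairs, as in those papers.

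Valko et al. (2013) prove $\widetilde O(\sqrt T)$ regret for the Gaussian kernel without using diversity. Hu et al. (2022) obtain $\widetilde O(T^{(\beta+d-\alpha\beta)/(2\beta+d)}+1)$ for $\beta$-Hölder rewards when the optimal region of each arm is regular at all of its points. They also show that the rate can be worse without this assumption. Regularity lets them estimate each arm from nearby optimal plays. Asm. 9 only provides one ball per arm, so we must extrapolate over a fixed distance.

The count $N_T(\varepsilon)$ is a lenient regret in the sense of Merlis and Mannor (2021). Horizon-free bounds that hold with a *fixed* probability $1-\delta$ need no diversity (Cai et al., 2021; Zhang et al., 2023). They grow with $\log(1/\delta)$ and do not give constant expected regret.

The complex analysis we use is classical. The quasi-analyticity results are due to Beurling (see Koosis, 1988) and Ingham (1934). Lem. 11 adapts the two-constants theorem and extremal functions of Chebyshev and Zolotarev type to our norms. Demanet and Townsend (2019) and Trefethen (2020) give closely related estimates for numerical extrapolation. Our contribution is to show that these quantities determine the optimal regret.

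**Notation for the proofs.** The positive constants $c,C$ may change from line to line and never depend on $t$ or $T$.

## B UC is Necessary: Proofs of Section 3.1

**Proof of Lemma 6.** Choose $(x_0,a_0)\in\mathcal Z_\rho$ with $\phi(x_0,a_0)\ne0$. Rescale $\phi$ so that $f'=f+\phi$ satisfies
$$f'(x,a_0)>\max_af(x,a)+1$$
at $x=x_0$. The inequality then holds on an open set $U\ni x_0$, and $q=\rho(U)>0$.

Let $M$ count the rounds $t\le T$ with $X_t\in U$ and $\Delta(Z_t)<\varepsilon$, where gaps refer to $f$. In these rounds $f'(Z_t)=f(Z_t)$, so each costs at least $1$ under $f'$. By Markov's inequality,
$$\mathbb P_{f'}(M\ge qT/2)\le\frac{2R_T(f')}{qT}.$$
If $M<qT/2$, then either fewer than $3qT/4$ contexts fall in $U$, or $N_T(\varepsilon)>qT/4$. By the inequalities of Chebyshev and Markov,
$$\mathbb P_f(M<qT/2)\le\frac{16}{qT}+\frac{4R_T(f)}{\varepsilon qT}.$$
The divergence between the two laws is $\frac12\mathbb E_f\sum_t\phi(Z_t)^2\le\frac12\|\phi\|_\infty^2\mathbb E_fN_T(\varepsilon)$. Prop. 20(a) therefore gives
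$$\frac{C\,(1+R_T(f)+R_T(f'))}{T}\ge\exp\Big(-\tfrac12\|\phi\|_\infty^2\,\mathbb E_fN_T(\varepsilon)\Big).$$
Taking logarithms proves the lemma. ∎

## C UC is Sufficient: Proofs of Section 3.2

Let $G_t=\{f\in\mathcal C_t\}$ and $\phi_t=g_t-f$. On $G_t$, optimism and the triangle inequality give
$$\Delta(Z_t)\le\phi_t(Z_t),\qquad\|\phi_t\|\le2B_t,\qquad|\phi_t|_t^2\le4\beta_t(B_t).\tag{2}$$

**Lemma 14.** *If $\|f\|\le B_t$, then $\mathbb P(G_t^c)\le2t^{-3}$.*

*Proof.* Fix $\eta\le1$ and an $\eta$-cover of $\mathcal F_{B_t}$ of minimal size $\mathcal N$. For a fixed function $u$, the variable $\exp(\frac14\sum_{s<t}e_su(Z_s)-\frac1{32}|u|_t^2)$ has mean at most one. Also $\mathbb E\exp\sum_{s<t}|e_s|\le(2\sqrt e)^t\le e^{2t}$. So with probability at least $1-2t^{-3}$, for every $g$ in the cover,
$$\sum_{s<t}e_s(g-f)(Z_s)\le\tfrac18|g-f|_t^2+4\log(t^3\mathcal N),\qquad\sum_{s<t}|e_s|\le2t+\log t^3 .$$
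Put $u=\hat f_t-f$. The definition of $\hat f_t$ gives $|u|_t^2\le2\sum_{s<t}e_su(Z_s)$. Take $g$ in the cover within $\eta$ of $\hat f_t$. Since $|g-f|_t^2\le2|u|_t^2+2t\eta^2$,
$$|u|_t^2\le\tfrac12|u|_t^2+\tfrac12t\eta^2+8\log(t^3\mathcal N)+2\eta(2t+\log t^3).$$
Hence $|u|_t^2\le9t\eta+20\log(t^3\mathcal N)$. Finally, let $\eta$ run along a minimizing sequence in the definition of $\beta_t$. ∎

By equicontinuity, $\mathcal X\times\mathcal A$ has a finite partition on whose cells every $\phi\in\mathcal F_{2j}$ varies by at most $\varepsilon/2$. Let $M(j,\varepsilon)$ be its size, and put
$$b_t(j,\varepsilon)=M(j,\varepsilon)\big(1+16\beta_t(j)/\varepsilon^2\big).$$
For fixed $j$ and $\varepsilon$, this is $o(t)$.

**Lemma 15.** *At most $b_t(B_t,\varepsilon)$ rounds $s\le t$ satisfy both $G_s$ and $\Delta(Z_s)\ge\varepsilon$.*

*Proof.* In such a round, (2) shows that $\phi_s\ge\varepsilon/2$ on the cell of $Z_s$. By the last inequality in (2), this cell was visited at most $16\beta_t(B_t)/\varepsilon^2$ times before round $s$. ∎

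A *$(j,\varepsilon)$-certificate* with positive parameters $(q,h,\eta)$ is a finite family $(U_i,a_i)_{i\in I}$ of context sets and arms with two properties:

- For each $i$, $\rho(U_i)\ge q$, and $a_i$ beats every other arm by at least $h$ on $U_i$.
- Every $\phi\in\mathcal F_{2j}$ with $\max_{\mathcal Z_\rho}\phi\ge\varepsilon$ satisfies $|\phi|\ge\eta$ on $U_i\times\{a_i\}$ for some $i$.

**Lemma 16.** *Let $t\ge2$, $j=B_t$ and $\|f\|\le B_{\lceil t/2\rceil}$. Suppose that there is a $(j,\varepsilon)$-certificate with*
$$qt/6>b_t(j,h)+4\beta_t(j)/\eta^2,\qquad|I|\,e^{-qt/24}\le t^{-2}.\tag{3}$$
*Then $\mathbb P(\Delta(Z_t)\ge\varepsilon)\le17t^{-2}$.*

*Proof.* By Lem. 14, $G_s$ holds for all $s\in[t/2,t]$ except with probability $16t^{-2}$. The window $[t/2,t)$ contains at least $t/3$ rounds. By Chernoff's bound, each $U_i$ receives at least $qt/6$ contexts in this window, except with total probability $|I|e^{-qt/24}\le t^{-2}$.

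Suppose that both events hold. Playing an arm other than $a_i$ on $U_i$ has gap at least $h$. By Lem. 15 and (3), each set $U_i\times\{a_i\}$ is therefore visited more than $4\beta_t(j)/\eta^2$ times before round $t$.

If $\Delta(Z_t)\ge\varepsilon$, then $\phi_t(Z_t)\ge\varepsilon$, and $Z_t\in\mathcal Z_\rho$ almost surely. So $|\phi_t|\ge\eta$ on one of these sets, which gives $|\phi_t|_t^2>4\beta_t(j)$. This contradicts (2). ∎

**Proof of Theorem 7.** We first show that UC provides a certificate for every $(j,\varepsilon)$. The set $\mathcal K=\{\phi\in\mathcal F_{2j}:\max_{\mathcal Z_\rho}\phi\ge\varepsilon\}$ is compact. By UC, each $\phi\in\mathcal K$ is nonzero at some $(x,a)\in\mathcal Z^\star$. By continuity, there are $h_\phi,\eta_\phi>0$ and a neighborhood $U_\phi$ of $x$ in $\operatorname{supp}\rho$ on which $|\phi(\cdot,a)|\ge2\eta_\phi$ and $a$ beats every other arm by $h_\phi$. This neighborhood has positive mass.

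The open supremum-norm balls with centers $\phi$ and radii $\eta_\phi$ cover $\mathcal K$. A finite subcover yields a certificate, whose parameters are the minima of the individual ones. Any fixed certificate satisfies (3) for all large $t$, because $\beta_t(j)=o(t)$.

(a) Take $j=B$ and sum the bound of Lem. 16 over $t$. Under Asm. 3, also use $R_T(f)\le2\|f\|_\infty\mathbb EN_T(\Delta_{\min})$.

(b) There are only countably many continuous maps $\operatorname{supp}\rho\to\{1,\dots,K\}$, since they form a $1$-separated subset of a separable space. Enumerate the pairs $(\pi,i)$, where $i\in\mathbb N$ and $\pi$ is the optimal policy of some instance that satisfies Asm. 3 and UC.

For each pair and each $j\in\mathbb N$, fix a $(j,1/i)$-certificate as above. Each of its sets lies in the region where $\pi$ selects the corresponding arm. With $h=1/i$, it is therefore a certificate for every $f$ that satisfies Asm. 3 with optimal policy $\pi$ and $\Delta_{\min}\ge1/i$.

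Choose $t_1<t_2<\cdots$ such that, for all $t\ge t_j$, we have $b_t(j,1/j)\le t/j$ and (3) holds at radius $j$ for the first $j$ pairs. Set $B_t=j$ for $t_j\le t<t_{j+1}$, and $B_t=1$ for $t<t_1$. For any $f\in\mathcal H$, Lem. 14 and 15 give
$$R_T(f)\le T/B_T+2\|f\|_\infty\big(T/B_T+O(1)\big)=o(T).$$
If $f$ satisfies Asm. 3 and UC, take $i\ge1/\Delta_{\min}$. Lem. 16 applies with $\varepsilon=1/i$ for all large $t$, so the regret is bounded. ∎

## D Stationary Kernels: Proofs of Section 3.3

By the Cauchy–Schwarz inequality, every $\phi\in\mathcal H_k$ satisfies
$$\int_{|\xi|\ge r}|\hat\phi|\le\|\phi\|_k\Big(\int_{|\xi|\ge r}S\Big)^{1/2}\le C\|\phi\|_k\,e^{-c_S\Lambda(r)/2}.\tag{4}$$

**Proof of Theorem 8.** (a) It suffices to show that $\phi\in\mathcal H_k$ is zero if it vanishes on a set $E$ of positive Lebesgue measure. Fix $x\in\mathbb R^d$. By integration in polar coordinates, there is a unit vector $u$ such that $\{s\in\mathbb R:x+su\in E\}$ has positive length.

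The function $s\mapsto\phi(x+su)$ is the Fourier transform of the image $\nu$ of the measure $e^{i\xi\cdot x}\hat\phi(\xi)d\xi$ under $\xi\mapsto\xi\cdot u$. By (4), $|\nu|([r,\infty))\le Ce^{-c_S\Lambda(r)/2}$. Since $J=\infty$, Prop. 20(b) gives $\nu=0$. Hence $\phi(x)=0$.

(b) We construct a bump by infinite convolution, following Ingham (1934). Put $n_j=\lceil\Lambda(\sqrt d\,2^{j+1})\rceil$, which is positive for large $j$. Monotonicity and $J<\infty$ give $\sum_jn_j2^{-j}<\infty$.

For each $j\ge j_0$, take $n_j$ independent variables uniform on $[-e2^{-j},e2^{-j}]$, and add all of them. The support of the sum shrinks to $\{0\}$ as $j_0\to\infty$. For $j\ge j_0$ and $2^j\le|s|<2^{j+1}$, its characteristic function is bounded in absolute value by
$$(e2^{-j}|s|)^{-n_j}\le e^{-n_j}\le e^{-\Lambda(\sqrt d|s|)}.$$
Applying this bound to the largest coordinate of $\xi$ shows that a vector of $d$ independent copies has characteristic function at most $CS(\xi)$ in absolute value. This vector therefore has a continuous density that belongs to $\mathcal H_k$.

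Choose $(x_0,a_0)\in\mathcal Z_\rho$ with $\Delta(x_0,a_0)>\varepsilon$. For large $j_0$, some translate of the density is positive at $x_0$ and vanishes wherever $\Delta(\cdot,a_0)<\varepsilon$. Assign this translate to arm $a_0$ and the zero function to the other arms, and apply Lem. 6. ∎

## E Minimax Regret: Proofs of Section 4

In this appendix, constants depend only on the kernel, $d$, $K$, the parameters of Asm. 9 and, where it appears, a fixed strip width $\lambda$.

### E.1 Proof of Lemma 11

**Step 1. A harmonic function.** Fix $\lambda\in(0,\infty)$. Let $\Omega=\{|\operatorname{Im}z|<\lambda/2\}$ and $Q=Q_\lambda$, and put
$$V=\int_0^\infty Q^{-1/2},\qquad V'=\int_{-p}^0|Q|^{-1/2}.$$
We have $2Q(z)=\cosh(\pi(2z+p)/\lambda)-\cosh(\pi p/\lambda)$, so $Q$ is negative on $(-p,0)$ and on both lines of $\partial\Omega$. Its only zeros in $\overline\Omega$ are the simple zeros $0$ and $-p$. Hence $Q^{-1/2}$ has a single-valued branch on $\overline\Omega\setminus[-p,0]$ that is positive on $(0,\infty)$.

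The primitive $\Theta(z)=\int_0^zQ^{-1/2}$ is defined modulo $2iV'$, so $v=\operatorname{Re}\Theta$ is a single-valued harmonic function. At a point $x$ of the slit, the boundary values of $\Theta$ from the two sides are $\pm i\int_x^0|Q|^{-1/2}$. Thus $v=0$ on the slit.

On each line of $\partial\Omega$ the integrand is imaginary, so $v$ is constant there. The integrand decays exponentially in $|\operatorname{Re}z|$. It follows that both constants equal $V$, and that $v\to V$ as $|\operatorname{Re}z|\to\infty$. By the maximum principle, $0\le v\le V$. Finally, $v$ increases on $(0,\infty)$, and $v(1-p)=(1-\omega(\lambda))V$.

**Step 2. Continuity of $\omega$ on $[0,\infty]$.** Substituting $s=e^{-\pi y/\lambda}$ in (1) gives
$$\omega(\lambda)=\frac{F(e^{-\pi(1-p)/\lambda})}{F(1)},\qquad F(u)=\int_0^u\frac{ds}{\sqrt{(1-s^2)(1-e^{-2\pi p/\lambda}s^2)}}.$$
Hence $\omega$ is continuous on $(0,\infty)$ and tends to $0$ as $\lambda\to0$.

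Since $\sinh y\ge y$,
$$v(1-p)\le\frac\lambda\pi\int_0^{1-p}\frac{dy}{\sqrt{y(y+p)}}=\frac{\lambda\gamma_p}{\pi}.$$
As $\lambda\to\infty$, we have $Q(y)^{1/2}\le(1+o(1))\pi(y+p)/\lambda$ uniformly for $0\le y\le\lambda/\log\lambda$. Thus $V\ge(1-o(1))(\lambda/\pi)\log\lambda$, and
$$1-\omega(\lambda)\le(\gamma_p+o(1))/\log\lambda.\tag{5}$$
In particular $\omega(\lambda)\to1$.

**Step 3. Upper bounds.** If $\ell=0$, the bound $m(\varepsilon)\le C$ suffices. Otherwise fix $0<\lambda<\ell$. Let $\|\phi\|_k\le1$ and $|\phi|\le\varepsilon$ on a ball $D\subset\mathcal X$ of diameter $p$, and let $x\in\mathcal X\setminus D$.

Parametrize the line through $x$ and the center of $D$ by arc length, so that $D$ corresponds to $[-p,0]$ and $x$ to some $y\in(0,1-p]$. By Cauchy–Schwarz and the symmetry of $S$, the restriction of $\phi$ to this line extends holomorphically to $\Omega$. The extension is bounded by
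$$C_\lambda=\Big(\int S(\xi)\cosh(\lambda\xi_1)\,d\xi\Big)^{1/2}<\infty.$$
For $\varepsilon\le C_\lambda$, the function $\log(|\phi|/\varepsilon)-(v/V)\log(C_\lambda/\varepsilon)$ is subharmonic off the slit. Its upper limits are at most zero on the slit, on $\partial\Omega$ and at infinity. The maximum principle gives
$$m(\varepsilon)\le\varepsilon\,(C_\lambda/\varepsilon)^{1-\omega(\lambda)}.\tag{6}$$
Letting $\lambda\uparrow\ell$ yields $m(\varepsilon)\le\varepsilon^{\omega-o(1)}$.

For the Gaussian kernel, $C_\lambda=e^{\lambda^2/(4\sigma^2)}$. Taking $\lambda^2=L/\log L$ in (5) and (6) gives $\log(m(\varepsilon)/\varepsilon)\le(2\gamma_p+o(1))L/\log L$.

**Step 4. Lower bounds.** The set $\{x\in\mathcal X:x_1\le p\}$ contains a ball of diameter $p$. So $\mu\le m$, and it suffices to bound $\mu$ from below.

Suppose first that $\ell<\infty$, and fix $\lambda>\ell$. For $n\in\mathbb N$, set
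$$F_n(z)=e^{-n\pi V/V'}\cosh\big(n\pi\Theta(z)/V'\big).$$
This function is single-valued off the slit, and its boundary values on the two sides agree. By Morera's theorem it is holomorphic in $\Omega$. It is real on the real line. It satisfies $|F_n|\le1$ in $\Omega$ and $|F_n|\le e^{-n\pi V/V'}$ on the slit.

Shifting the contour of integration shows that $F_n(x_1-p)e^{-|x|^2}$ has Fourier transform at most $Ce^{-\lambda|\xi|/2}$ in absolute value, uniformly in $n$. Since $\lambda>\ell$, its norm is at most some $C'\ge1$ that does not depend on $n$.

Take $n=\lceil V'L/(\pi V)\rceil$ and $\phi_\varepsilon(x)=F_n(x_1-p)e^{-|x|^2}/C'$. Then $|\phi_\varepsilon|\le\varepsilon$ for $0\le x_1\le p$. For $x\in\mathcal X$ with $x_1\ge1-1/L$, we have $v(x_1-p)\ge(1-\omega(\lambda))V-C/L$. Hence $\mu(\varepsilon)\ge c\,\varepsilon^{\omega(\lambda)}$. Letting $\lambda\downarrow\ell$ slowly enough as $\varepsilon\to0$ gives $\mu(\varepsilon)\ge\varepsilon^{\omega+o(1)}$.

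Next, fix a function $W$ whose Fourier transform is smooth, even, nonnegative, nonzero and supported in the unit ball. Then $W>0$ on $\mathcal X$, and we normalize it so that $W(e_1)=1$. For every kernel in Asm. 2, all polynomial multiples of $W$ belong to $\mathcal H_k$. If $\ell=\infty$, the choice $\phi_\varepsilon=c\varepsilon W$ gives $\mu(\varepsilon)\ge c\varepsilon$, as required.

For the Gaussian kernel, the functions $x_1^je^{-|x|^2/(2\sigma^2)}/(\sigma^j\sqrt{j!})$ have unit norm (Steinwart et al., 2006). Let $\mathsf T_n$ be the Chebyshev polynomial of degree $n$, and take
$$\phi_\varepsilon(x)=\varepsilon\,\mathsf T_n(2x_1/p-1)\,e^{-|x|^2/(2\sigma^2)}.$$
The absolute values of the coefficients of this polynomial sum to at most $C^n$, so $\|\phi_\varepsilon\|_k\le\varepsilon(C\sqrt n)^n$. The largest $n$ for which this bound is at most one is $(2+o(1))L/\log L$. For that $n$, we have $|\phi_\varepsilon|\le\varepsilon$ when $0\le x_1\le p$, and $\mu(\varepsilon)\ge c\,\varepsilon\,e^{n(\gamma_p-C/L)}$. ∎

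### E.2 Regret Upper Bounds

**Lemma 17.** *There are nondecreasing positive integers $\nu_t=t^{o(1)}$ such that every $\phi$ with $\|\phi\|_k\le2B$ is within $1/t$, on $\mathcal X$, of a polynomial of degree at most $\nu_t$. If $\ell>0$, one can take $\nu_t=O(\log(2t))$.*

*Proof.* By (4), restricting the Fourier integral to $|\xi|\le r$ changes $\phi$ by at most $1/(2t)$, for some $r=t^{o(1)}$. If $\ell>0$, then $r=O(\log(2t))$ suffices. Since $|x|\le1$, replacing $e^{i\xi\cdot x}$ by its Taylor polynomial of degree $\nu$ adds an error of at most $C(er/(\nu+1))^{\nu+1}$. Take $\nu=\lceil C(r+\log(2t))\rceil$ and keep the real part. ∎

From now on, $L_t$ denotes any quantity of the form $C(\nu_t\log(3t))^C$. Thus $L_t=t^{o(1)}$, and $L_t$ is polylogarithmic when $\ell>0$.

Let $\mathcal P_t$ be the space of functions on $\mathcal X\times\mathcal A$ that are polynomials of degree at most $\nu_t$ for each arm. Its dimension is at most $K(\nu_t+1)^d$. A volume argument gives $\mathcal N(\mathcal F_B,2/t)\le(Ct)^{\dim\mathcal P_t}$. Consequently $\beta_t:=\beta_t(B)\le L_t$ and $b_t(B,h)\le L_t$.

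**Lemma 18.** *Run Alg. 1 with $B_t\equiv B$ under Asm. 9(a).*

*(a) For $\varepsilon\ge2/T$, at most $L_T/\varepsilon^2$ rounds $s\le T$ satisfy both $G_s$ and $\Delta(Z_s)\ge\varepsilon$.*

*(b) There are deterministic $\varepsilon_t\le C\,m(L_t/\sqrt t)$ such that $\mathbb P(\Delta(Z_t)\ge\varepsilon_t)\le17t^{-2}$ for all $t\ge C$.*

*Proof.* (a) This is the usual elliptical potential argument, and it does not use diversity. Let $n=\dim\mathcal P_T$. Choose an Auerbach basis $\Phi=(\Phi_1,\dots,\Phi_n)$ of $\mathcal P_T$ for the supremum norm, meaning that the basis elements and the coordinate functionals all have norm one. Put $\Sigma_s=I+\sum_{r<s}\Phi(Z_r)\Phi(Z_r)^\top$.

In a counted round, $\phi_s$ is within $1/T$ of some $w_s^\top\Phi$ with $|w_s|^2\le Cn$. By (2),
$$w_s^\top\Sigma_sw_s\le Cn+8\beta_T+2\le L_T,\qquad w_s^\top\Phi(Z_s)\ge\varepsilon/2.$$
By Cauchy–Schwarz, $\Phi(Z_s)^\top\Sigma_s^{-1}\Phi(Z_s)\ge\varepsilon^2/(4L_T)$. Since gaps are bounded, we may assume $\varepsilon\le C$. The claim now follows from Prop. 20(c).

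(b) We build a certificate. Let $r=p/(8\nu_t^2)$. Cover each $D_a$ by at most $C\nu_t^{2d}$ balls of radius $r$ centered in $D_a$. Intersect these balls with $D_a$ and pair them with the arm $a$. Each resulting set contains a ball of radius $r/2$, so its mass is at least $q=c\nu_t^{-2d}$. Put
$$\eta=\sqrt{48\beta_t/(qt)},\qquad\varepsilon_t=3B\,m(2\eta/B).$$
For $t\ge2$ we have $2/t\le\eta\le L_t/\sqrt t$.

Let $\phi\in\mathcal F_{2B}$ satisfy $\phi(x,a)\ge\varepsilon_t$ at some pair $(x,a)$. The definition of $m$, applied to $\phi(\cdot,a)/(2B)$, shows that $\max_{D_a}|\phi(\cdot,a)|>4\eta$. Let $P$ approximate $\phi(\cdot,a)$ as in Lem. 17, and put $M=\max_{D_a}|P|\ge4\eta-1/t$.

By Prop. 20(d), $|\nabla P|\le2\nu_t^2M/p$ on $D_a$. Hence $|P|\ge M/2$ on a covering set that contains a maximizer of $|P|$. On this set, $|\phi(\cdot,a)|\ge M/2-1/t\ge\eta$. We therefore have a $(B,\varepsilon_t)$-certificate.

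Finally, $4\beta_t/\eta^2=qt/12=t^{1-o(1)}$, while $b_t(B,h)$ and the number of sets are at most $t^{o(1)}$. So (3) holds for $t\ge C$, and Lem. 16 applies. ∎

**Upper bounds in Theorems 10 and 12.** Rounds in which $G_s$ fails cost $O(1)$ in expectation, by Lem. 14. Summing Lem. 18(a) over the gap ranges $[2^i\varepsilon,2^{i+1}\varepsilon)$, $i\ge0$, gives
$$\mathbb E\sum_{s\le T}\Delta(Z_s)\mathbb 1\{\Delta(Z_s)\ge\varepsilon\}\le C+4L_T/\varepsilon\qquad(\varepsilon\ge2/T).\tag{7}$$
By Asm. 9(b), the remaining rounds cost at most $C_0T\varepsilon^{1+\alpha}$. Taking $\varepsilon=T^{-1/(2+\alpha)}$ yields
$$R_T(f)\le L_T\,T^{1/(2+\alpha)}.$$

On the other hand, Lem. 18(b) and Asm. 9(b) give $\mathbb E\Delta(Z_t)\le C_0\varepsilon_t^{1+\alpha}+Ct^{-2}$ for $t\ge C$. Thus
$$R_T(f)\le C+C\sum_{t\le T}m(L_t/\sqrt t)^{1+\alpha}.$$
By Lem. 11, the summand is $t^{-(1+\alpha)\omega/2+o(1)}$. The sum is bounded if $(1+\alpha)\omega>2$, and otherwise it is at most $T^{1-(1+\alpha)\omega/2+o(1)}$.

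For the Gaussian kernel $L_t$ is polylogarithmic, so
$$m(L_t/\sqrt t)=t^{-1/2}\exp\big((\gamma_p+o(1))\log t/\log\log t\big).$$
Summing gives the upper bound in Thm. 12. ∎

**Proof of Corollary 13.** Since $\omega>0$, we have $\varepsilon_t\le t^{-\omega/4}$ for $t\ge C$. By Lem. 18(b), the expected regret after round $T_0=\lceil C\Delta_{\min}^{-4/\omega}\rceil$ is at most $C$. For the earlier rounds, apply (7) with $T=T_0$ and $\varepsilon=\Delta_{\min}$. ∎

### E.3 Regret Lower Bounds

Take $\varepsilon=T^{-1/2}$, and let $\phi_\varepsilon$ and $\mu=\mu(\varepsilon)$ be as in Lem. 11. Put
$$\Gamma=\frac{m(\varepsilon)}{\mu},\qquad\delta=\min\Big\{\frac\mu3,\ \frac{T^{-1/(2+\alpha)}}{\Gamma}\Big\}.$$
Lem. 11 gives $1\le\Gamma\le T^{o(1)}$.

**Lemma 19.** *For all large $T$, $R_T^\star\ge c\,T\delta^{1+\alpha}$.*

*Proof.* **Step 1. Two instances.** Fix $p<b<b'<1-p$ and an integer $\kappa>d/\alpha$. Let $D_2$, $D_1$ and $D_0$ be the balls whose diameters are, respectively, the segments
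$$[0,p],\qquad[b',b'+p],\qquad[1-\delta^{\alpha/d},1]$$
of the first coordinate axis. For large $T$, they are disjoint subsets of $\mathcal X$, and $D_0\subset\{x_1\ge1-1/\log(1/\varepsilon)\}$. Let $\rho$ be uniform on their union, so that $c\delta^\alpha\le\rho(D_0)\le C\delta^\alpha$.

With $W$ from App. E.1, define
$$f(x,1)=f'(x,1)=\big[(1-x_1)^\kappa(x_1-b)+\tfrac32\delta\big]W(x),$$
$$f(x,2)=0,\qquad f'(x,2)=\psi(x):=3\delta\,\phi_\varepsilon(x)/\mu .$$
The perturbation satisfies
$$\|\psi\|_k\le1,\qquad|\psi|\le\varepsilon\text{ on }D_2,\qquad\psi\ge3\delta\text{ on }D_0,\qquad\max_{\mathcal X}|\psi|\le3\delta\Gamma\to0 .$$

For small $h$ and large $T$, in both instances arm 1 wins by at least $h$ on $D_1$, and arm 2 wins by at least $h$ on $D_2$. On $D_0$ we have $(1-x_1)^\kappa=o(\delta)$ and $W=1+o(1)$, so $f(\cdot,1)\in[\delta,2\delta]$. Thus, on $D_0$, arm 1 wins by at least $\delta$ under $f$, and arm 2 wins by at least $\delta$ under $f'$.

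The contexts with a positive gap of at most $u$ therefore have mass zero for $u<\delta$, and mass at most $C\delta^\alpha$ for $u<h$. So both instances satisfy Asm. 9.

**Step 2. The divergence is bounded.** We may assume that $R_T(f)\le T\delta^{1+\alpha}$, which is at most $1/\delta$. Under $f$, arm 2 is then played on $D_1$ at most $1/(h\delta)$ times in expectation. We split the plays of arm 2 among $D_2$, $D_0$ and $D_1$ to obtain
$$2\,\mathrm{KL}(\mathbb P_f,\mathbb P_{f'})\le T\varepsilon^2+CT\delta^\alpha(\delta\Gamma)^2+\frac{9(\delta\Gamma)^2}{h\delta}\le C .$$
The last step uses $T(\delta\Gamma)^{2+\alpha}\le1$ and $\delta\Gamma^2\le T^{-1/(2+\alpha)+o(1)}$.

**Step 3. Conclusion.** The context $X_t$ is independent of the past, and both instances use the same decision rule. So the same divergence bound holds for the laws of $A_t$ conditional on $X_t\in D_0$. By Prop. 20(a),
$$\mathbb P_f(A_t=2\mid X_t\in D_0)+\mathbb P_{f'}(A_t=1\mid X_t\in D_0)\ge c .$$
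Each of these errors costs at least $\delta$. Summing over $t$ gives $R_T(f)+R_T(f')\ge c\,T\rho(D_0)\,\delta\ge c\,T\delta^{1+\alpha}$. ∎

**Lower bounds in Theorems 10 and 12.** By Lem. 11, $\delta=T^{-\max\{\omega/2,\,1/(2+\alpha)\}+o(1)}$. Lem. 19 then gives $R_T^\star\ge T^{\theta+o(1)}$.

For the Gaussian kernel and large $T$, the first term attains the minimum in the definition of $\delta$. Hence $\delta=T^{-1/2}\exp((\gamma_p+o(1))\log T/\log\log T)$, and Lem. 19 gives the lower bound in Thm. 12. ∎

**Remark 1 (Uniform contexts).** For $d=\alpha=1$, the lower bounds also hold with $\rho$ uniform on $[0,1]$, provided that $p$ is replaced by any fixed $p'\in(p,1/2)$ in $\omega$ and $\gamma_p$. The constants in Asm. 9 then depend on $p'$.

To see this, take $\kappa=1$, $b\in(p,p')$ and $D_0=[1-\delta/4,1]$, and define $\phi_\varepsilon$, $\Gamma$ and $\delta$ using $p'$. The function $\psi$ is bounded in $C^2$ and tends to zero uniformly, so it tends to zero in $C^1$. In both instances, the difference between the arms thus converges in $C^1$ to $(1-x)(x-b)W(x)$. This limit has only simple zeros in $[0,1]$, so the margin condition holds uniformly for large $T$.

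Under $f$, every play of arm 2 on $[p',1]$ costs at least $c\delta$. If $R_T(f)\le T\delta^2$, there are at most $CT\delta$ such plays in expectation. Hence $2\,\mathrm{KL}\le T\varepsilon^2+CT\delta^3\Gamma^2\le C$, and Step 3 is unchanged.

## F Auxiliary Results

**Proposition 20.** We use the following known results.

(a) *(Bretagnolle–Huber; Lattimore and Szepesvári, 2020, Thm. 14.2.)* For probability measures $\mathbb P,\mathbb Q$ and any event $E$, we have $\mathbb P(E)+\mathbb Q(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb Q)}$.

(b) *(Beurling; Koosis, 1988, Ch. VII.B.)* Let $\nu$ be a finite complex measure on $\mathbb R$ with
$$\int_0^\infty\frac{\log|\nu|([r,\infty))}{1+r^2}\,dr=-\infty.$$
If its Fourier transform vanishes on a set of positive Lebesgue measure, then $\nu=0$.

(c) *(Abbasi-Yadkori et al., 2011, Lem. 11.)* Let $u_s\in\mathbb R^n$ satisfy $|u_s|^2\le n$, and let $\Sigma_s=I+\sum_{r<s}u_ru_r^\top$. Then $\sum_{s\le T}\min\{1,u_s^\top\Sigma_s^{-1}u_s\}\le2n\log(1+T)$.

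(d) *(Kellogg, 1928.)* A real polynomial $P$ of degree at most $\nu$ on a Euclidean ball $D$ of radius $r$ satisfies $\max_D|\nabla P|\le(\nu^2/r)\max_D|P|$.
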